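# Robust Conditional Probability Tree Estimation: Lower Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely an efficient learner can compete with the best conditional probability tree when no tree is correct. The trees have depth $d$ and logistic node regressors with logits at most $L$. Under a hypothesis on random constraint satisfaction, we prove that every polynomial time learner, whatever kind of model it outputs, multiplies the error of the best tree by a power of $L\sqrt d$. If its model has subquadratic size, the multiplier is $\Omega(L\sqrt d)$. We match this bound with an online algorithm that has logarithmic additive regret and, on a balanced tree with $n$ labels, takes time polylogarithmic in $n$ per example.

## 1 Introduction

This paper asks how much accuracy must be given up to estimate a conditional probability $P(y\mid x)$ efficiently when the number of labels $n$ is large. The standard way to avoid $\Omega(n)$ time is to put the labels at the leaves of a tree and multiply predictions along a path [3]. An autoregressive sequence model is such a tree, with depth equal to the sequence length.

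The difficulty is that the data rarely come from the model. Suppose the best setting of the parameters has squared Hellinger error $\epsilon$. With unlimited computation one can reach error $O(\epsilon)$ [2, 14], whereas minimizing the log loss of the nodes can give $\Omega(d\epsilon)$ on a tree of depth $d$ [14]. We call the factor in front of $\epsilon$ the *multiplier*. Two questions arise. Can a learner escape the dependence on depth by using a different kind of model? And how small a multiplier is possible online, within the time budget that motivates using a tree?

### 1.1 Main Results

Let $m$ be the number of parameters, and let $L$ bound the logits of the trees we compete with.

Section 3 answers the first question negatively, under Hypothesis 2. The learner may output any efficiently samplable model, and its running time may depend arbitrarily on $d$, and hence on $n$. If the model has $O(m^A)$ bits, or is trained on $O(m^A)$ examples, then the multiplier is

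- $\Omega(L\sqrt d)$ when $A<2$ (Theorem 3);
- $\Omega\big((L\sqrt d)^{\kappa}\big)$ with $\kappa=\Omega(1/(A\log A))$ for every $A\ge2$ (Theorem 5).

In particular, no polynomial time learner has multiplier $d^{o(1)}$, even on binary trees with $L=1$.

Section 4 answers the second question with an online algorithm of multiplier $O(L\sqrt d)$. The observations and the label distributions may be chosen by an adaptive adversary, and the additive term after $N$ examples is $O(L\sqrt d\,m\log N)$ for polynomially bounded norms (Theorem 6). The update couples the regressors along a path, but never touches the rest of the tree. On a balanced binary tree with $m_0$ parameters per node, it takes $O(m_0^3\log^3n)$ operations (Theorem 11). These guarantees are unconditional.

Together the results give the optimal multiplier $\Theta(L\sqrt d)$ for all efficient learners of subquadratic size. We do not determine the exponent for $A\ge2$. The tree structure is taken as given, and the constants are not optimized.

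### 1.2 Prior Work

Beygelzimer et al. [3] bound the squared loss of a tree by $d^2$ times the average loss of its node regressors, and trade this factor against computation. Our benchmark is the error of the best tree, so the analysis must also account for training the regressors.

Rohatgi et al. [14] introduced this benchmark for autoregressive models. They show that objectives which add up per-node losses have multiplier $\Omega(d)$, and that multiplier $\exp((\log d)^{1-\Omega(1)})$ is computationally hard for arbitrary output models. For multipliers that depend only on $d$ and $L$, Theorem 5 raises this bound to a power of $d$.

The closest work is by Jiang et al. [11], who discovered the square root law for *proper* learners, those that must output a member of the model class. For binary trees with bounded parameters and features, they give a polynomial time proper learner with multiplier $O(\min\{m,\sqrt d\})$. They also rule out $o(\sqrt d)$ for proper learners unless NP $\subseteq$ BPP. The rate $\sqrt d$ is therefore theirs. What is new here is that the law holds for arbitrary models of subquadratic size, and that it is attained online in polylogarithmic time.

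Our lower bounds use the reduction from refutation to learning of Daniely, Linial and Shalev-Shwartz [6], with an Occam argument [4]. The interpolation of parity in Section 3.2 is due to Daniely [5]. Our algorithm modifies the online Newton step [10], and its use of second moments to control outliers comes from robust mean estimation [8].

### 1.3 Outline

Section 2 defines the model and the loss. Section 3 proves the lower bounds. Section 4 gives the algorithm, its analysis and its implementation.

## 2 Problem Setting

The labels are the leaves of a rooted tree of depth at most $d$, with at most $k$ children per node. Let $T(y)$ be the set of internal nodes on the path to $y$. For an observation $x$, each non-root node $c$ has a feature vector $\phi(x,c)\in\mathbb R^m$. A parameter $\theta\in\mathbb R^m$ gives child $c$ of node $i$ the probability

$$Q_\theta(c\mid x,i)=\frac{\exp\langle\theta,\phi(x,c)\rangle}{\sum_{c'\text{ child of }i}\exp\langle\theta,\phi(x,c')\rangle},$$

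and $Q_\theta(y\mid x)$ is the product of these probabilities along the path to $y$. If $k=2$ and different nodes use disjoint coordinates, this is a conditional probability tree with a logistic regressor at each node. Shared coordinates give the autoregressive linear models of [14].

For $L\ge1$, call $\theta$ *$L$-bounded* if $|\langle\theta,\phi(x,c)-\phi(x,c')\rangle|\le L$ for all $x$ and all siblings $c,c'$.

We measure error by squared Hellinger distance:

$$h^2(p,q)=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2,\qquad \ell_P(Q)=\mathbf E_x\,h^2\big(P(\cdot\mid x),Q(\cdot\mid x)\big).$$

Recall that $h$ is a metric, that $h^2$ is jointly convex and at most 2, and that total variation distance is at most $h$. In particular, $\ell_P(Q)$ is an upper bound on the squared loss $\mathbf E_{(x,y)\sim P}(P(y\mid x)-Q(y\mid x))^2$ used in [3].

## 3 Probabilistic Prediction with an Arbitrary Model

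This section fixes $d$ and $L$ and lets $m$ grow. The tree is the complete binary tree with labels $\{\pm1\}^d$. Observations are vectors $x\in\mathbb R^m$ with $\|x\|_1\le1$, whose coordinates are rationals of $O(\log m)$ bits. The two children of each node have features $\pm x/2$. Every $\theta$ in $\Theta=[-L,L]^m$ is then $L$-bounded, and

$$Q_\theta(\cdot\mid x)=\Pi_{\langle\theta,x\rangle},$$

where $\Pi_\mu$ is the law of $d$ independent signs with log odds $\mu$. Note that the logits are bounded, while the Euclidean norm of $\theta$ may grow as $\sqrt m$.

**Definition 1.** *A* learner *is a randomized algorithm that reads independent examples from $P$ and outputs a string $\pi$ in time polynomial in $m$. A fixed polynomial time sampler maps $(\pi,x)$ to a label, whose law is $Q_\pi(\cdot\mid x)$. The learner has* multiplier *$C\ge1$ if, uniformly over $P$ as $m\to\infty$,*

$$\mathbf E\,\ell_P(Q_\pi)\le C\min_{\theta\in\Theta}\ell_P(Q_\theta)+o(1).$$

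*It has* size *$m^A$ if its output has $O(m^A)$ bits, or if it reads $O(m^A)$ examples.*

Since $d$ is fixed, a model that evaluates probabilities can also sample. Giving each node its own copy of the coordinates multiplies $m$ by a constant and can only lower the minimum, so the bounds below cover separate regressors as well.

We now state the hardness assumption. A *predicate* is a condition on $z\in\{\pm1\}^w$. A *constraint* on variables $u_1,\dots,u_v\in\{\pm1\}$ consists of distinct indices $i_1,\dots,i_w$ and signs $\sigma\in\{\pm1\}^w$. It is satisfied if $z(u)=(\sigma_1u_{i_1},\dots,\sigma_wu_{i_w})$ satisfies the predicate. An *instance* is a list of constraints, and its *value* is the largest fraction that one assignment satisfies. A *random* instance has independent uniform constraints. A distribution on $\{\pm1\}^w$ is *$t$-wise uniform* if every $t$ coordinates are jointly uniform.

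**Hypothesis 2.** *Let $t\ge2$, and suppose some $t$-wise uniform distribution satisfies the predicate with probability greater than $1-\delta$. Let $1<a<(t+1)/2$, and consider instances with $\lceil v^a\rceil$ constraints. No randomized polynomial time algorithm, for all large $v$, both accepts each instance of value at least $1-\delta$ with probability at least $2/3$ and rejects a random instance with probability at least $2/3$.*

This is a generalization of Feige's hypothesis [9], in the line of [1, 5]. It is unproved. Kothari et al. [13] prove the corresponding lower bound for refutation by the sum-of-squares hierarchy. We use it for just two families of predicates: $\sum_iz_i=1$ in Section 3.1, and parity in Section 3.2.

### 3.1 Models of Subquadratic Size

**Theorem 3.** *Assume Hypothesis 2. There is a universal $c>0$ such that, for all $d$, $L$ and $A<2$, every learner of size $m^A$ has multiplier at least $cL\sqrt d$.*

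*Proof.* The reduction is supplied by Lemma 4 below. Since $C\ge1$, we may assume $L\sqrt d\ge50$. Let $w$ be the largest integer with $w\equiv1\pmod4$ and $w\le L\sqrt d/10$. Draw $S$ from the following distribution.

| $S$ | $1$ | $-\frac{w+1}{2}$ | $w$ |
|---|---|---|---|
| Probability | $\frac{w}{w+3}$ | $\frac{8w}{(w+3)(3w+1)}$ | $\frac1{3w+1}$ |

The probabilities sum to one. All three values are odd, so each is a sum of $w$ signs. After multiplication by $(w+3)(3w+1)/w$, the first three moments of $S$ are

$$\begin{aligned}
(3w+1)-4(w+1)+(w+3)&=0,\\
(3w+1)+2(w+1)^2+w(w+3)&=(w+3)(3w+1),\\
(3w+1)-(w+1)^3+w^2(w+3)&=0.
\end{aligned}$$

Thus $\mathbf ES=0$, $\mathbf ES^2=w$ and $\mathbf ES^3=0$. Given $S$, draw $z$ uniformly among the sign vectors with sum $S$. By exchangeability, the three identities give in turn $\mathbf Ez_1=0$, $\mathbf Ez_1z_2=0$ and $\mathbf Ez_1z_2z_3=0$. So $z$ is 3-wise uniform, and it satisfies $\sum_iz_i=1$ with probability greater than $1-\delta$, where $\delta=4/(w+3)$.

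Apply Lemma 4 to $p(z)=\sum_iz_i$, with a rational $a$ satisfying $\max\{1,A\}<a<2$. A multiplier $C\le1/(5000\delta)$ would contradict Hypothesis 2 with $t=3$. Hence $C>(w+3)/20000$. □

Both lower bounds rest on the next lemma. A multilinear polynomial is *odd* if all its monomials have odd degree. Its *weight* is the sum of the absolute values of its coefficients.

**Lemma 4.** *Let $p$ be a nonzero odd multilinear polynomial on $\{\pm1\}^w$ with rational coefficients, degree at most $\rho$, and weight $W\le L\sqrt d/10$. Suppose a learner of size $m^A$ has multiplier $C\le1/(5000\delta)$, and let $a>\rho A$ be rational. Consider instances of the predicate $p(z)=1$ with $J=\lceil v^a\rceil$ constraints. There is a polynomial time algorithm that, for large $v$, accepts each instance of value at least $1-\delta$ with probability at least $0.7$, and rejects a random instance with probability at least $0.7$.*

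*Proof.* Choose $\mu\in[9/\sqrt d,10/\sqrt d]$ so that $1/(1+e^{-\mu})$ is a dyadic rational. Then $\Pi_{\pm\mu}$ can be sampled exactly. Under $\Pi_\mu$,

$$\Pr\Big[\sum_iy_i\le0\Big]\le\mathbf E\,e^{-\mu\sum_iy_i/2}=\cosh(\mu/2)^{-d}\le\frac1{1+d\mu^2/8}<0.1.$$

Therefore, for either sign $b$,

$$\mathbf E_{y\sim\Pi_{b\mu}}\Big[b\,\operatorname{sign}\sum_iy_i\Big]\ge0.8.\tag{1}$$

*The algorithm.* Index the coordinates of $\mathbb R^m$ by the multilinear monomials of degree at most $\rho$ in $u_1,\dots,u_v$, so $m=O(v^\rho)$. For each constraint $j$, with signs $\sigma_j$ and vector $z_j(u)$, draw an independent uniform sign $b_j$. Let $x_j$ be the coefficient vector of the polynomial

$$u\mapsto b_j\,p(z_j(u))/W.$$

Then $\|x_j\|_1=1$. Let $P$ be the law of $(x_j,y)$, where $j$ is uniform and $y\sim\Pi_{b_j\mu}$. Run the learner on $P$, and define the score of its output by

$$\operatorname{score}(\pi)=\frac1J\sum_jb_j\,\mathbf E_{y\sim Q_\pi(\cdot\mid x_j)}\Big[\operatorname{sign}\sum_iy_i\Big].$$

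A constant number of calls to the sampler estimate the score within $0.1$ with probability $0.99$. Accept if the estimate is at least $0.2$.

*Instances of high value.* Let $u$ satisfy a $1-\delta$ fraction of the constraints. Let $\theta^*$ be $\mu W$ times the vector of monomials evaluated at $u$. It lies in $\Theta$, because $\mu W\le L$. Each satisfied constraint has $\langle\theta^*,x_j\rangle=b_j\mu$. So for every choice of the $b_j$, convexity gives

$$\ell_P(Q_{\theta^*})\le\mathbf E_j\,h^2\big(\Pi_{b_j\mu},Q_{\theta^*}(\cdot\mid x_j)\big)\le2\delta.$$

Apply the triangle inequality through $P(\cdot\mid x_j)$ and $Q_{\theta^*}(\cdot\mid x_j)$, and then Jensen's inequality. Averaging over $j$ and the run of the learner,

$$\mathbf E\,h\big(Q_\pi(\cdot\mid x_j),\Pi_{b_j\mu}\big)\le\sqrt{2C\delta+o(1)}+2\sqrt{2\delta}\le0.06+o(1).$$

By Markov's inequality, with probability at least $3/4$ the total variation distance between these two laws, averaged over $j$, is at most $1/4$. In that event (1) gives $\operatorname{score}(\pi)\ge0.8-2\cdot\frac14=0.3$. The algorithm accepts with probability at least $0.74$.

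*Random instances.* Since $p$ is odd, $x_j$ depends only on the indices of constraint $j$ and on $b_j\sigma_j$. The signs $\sigma_j$ are uniform, so the list $(x_j)$ is independent of the list $(b_j)$.

Condition on $(x_j)$ and on the internal coins of the learner. Whatever the $b_j$ are, the output lies in a fixed set of $2^{O(m^A\log v)}$ strings. This is immediate if the output is short. If instead the learner reads few examples, its output is determined by those examples, each of which has at most $J2^d$ possible values.

For each fixed string, Hoeffding's inequality over the $b_j$ shows that the score exceeds $0.05$ with probability at most $e^{-J/800}$. Since $a>\rho A$, a union bound gives $\operatorname{score}(\pi)\le0.05$ with probability $1-o(1)$. The algorithm rejects with probability at least $0.99-o(1)$. □

### 3.2 Models of Any Polynomial Size

A larger model can memorize the instances of Section 3.1. To defeat it we need more constraints per parameter, which we obtain by raising the degree of $p$.

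**Theorem 5.** *Assume Hypothesis 2 for parity. For $A\ge1$, let $q$ be the least odd integer greater than $2A$, and let*

$$\kappa=\frac1{2q\ln(e(q+1))}.$$

*For all $d$ and $L$, every learner of size $m^A$ has multiplier at least $c(L\sqrt d)^\kappa$, where $c>0$ is universal.*

*Proof.* Let $\rho$ be the largest odd positive integer with $(e(q+1))^\rho\le L\sqrt d/10$. If there is none, $(L\sqrt d)^\kappa$ is bounded by a universal constant and the claim follows from $C\ge1$. Set $w=q\rho$, which is odd, and $\delta_0=2e^{-\rho/(2q)}$.

A vector $z\in\{\pm1\}^w$ with sum $S$ has product $(-1)^{(w-S)/2}$. Let $f$ be the polynomial of degree at most $\rho$ that takes this value at the $\rho+1$ odd integers $S\in[-\rho,\rho]$. These values change sign with $S$, so $f$ is odd by uniqueness of interpolation. Let $p$ be $f(\sum_iz_i)$, reduced using $z_i^2=1$. Then $p$ is odd, and

$$p(z)=\prod_iz_i\qquad\text{whenever }\Big|\sum_iz_i\Big|\le\rho.\tag{2}$$

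Weight is submultiplicative, and each linear factor in Lagrange's formula has weight at most $w+\rho$. Hence

$$W\le\sum_{j=0}^\rho\frac{(w+\rho)^\rho}{2^\rho\,j!\,(\rho-j)!}=\frac{(w+\rho)^\rho}{\rho!}\le(e(q+1))^\rho\le\frac{L\sqrt d}{10}.$$

Take an instance of the predicate $\prod_iz_i=1$ with $\lceil v^a\rceil$ constraints, where $a$ is rational and $\rho A<a<w/2$. Multiply the signs of each constraint by an independent uniform sign vector with product 1. Regard the result as an instance of $p(z)=1$. A random instance stays random.

If $u$ satisfies a parity constraint, the new vector $z(u)$ is uniform among those with product 1. Negation exchanges this set with its complement, so $|\sum_iz_i|$ has the same law as under the uniform distribution. By (2) and Hoeffding's inequality, the new constraint fails with probability at most $2e^{-\rho^2/(2w)}=\delta_0$. An instance of value at least $1-\delta_0$ therefore becomes one of value at least $1-3\delta_0$ with probability $1-o(1)$.

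The uniform distribution on vectors with product 1 is $(w-1)$-wise uniform. So if $C\le1/(15000\delta_0)$, Lemma 4 with $\delta=3\delta_0$ contradicts Hypothesis 2. Thus $C>e^{\rho/(2q)}/30000$. The theorem follows from $\rho\ge\ln(L\sqrt d/10)/\ln(e(q+1))-2$. □

A learner with running time $F(d,L)\,m^A$ has size $m^A$ for every $d$ and $L$, whatever the function $F$. So even time polynomial in the number of labels does not give multiplier $d^{o(1)}$.

## 4 Online Tree Training

We return to the general trees of Section 2. In round $\tau=1,\dots,N$, an adversary who knows the past chooses an observation $x_\tau$ and a distribution $P_\tau$ on the labels. The algorithm sees $x_\tau$, predicts a distribution $Q_\tau$, and then sees $y_\tau\sim P_\tau$. We assume $\|\phi(x,c)-\phi(x,c')\|_2\le B$ for siblings $c,c'$.

### 4.1 Online Training Algorithm

Algorithm 1 keeps a parameter $\theta$ and a positive definite matrix $M$. At each node on the path to $y$, it compares the child that was taken with a child drawn from its own prediction. Let $\operatorname{clip}$ denote truncation to $[-L,L]$, read $1/0$ as $\infty$, and set

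$$K=50L(\sqrt d+42).$$

---

**Algorithm 1**: Robust Online Tree Training (logit bound $L$, norm bound $R$)

---

Set $\theta=0$ and $M=I/R^2$.

**foreach** example $(x,y)$ **do**

1. Predict $Q_\theta(\cdot\mid x)$, then observe $y$.
2. For each $i\in T(y)$, let $c_i$ be the child of $i$ leading to $y$. Independently draw $c_i'\sim Q_\theta(\cdot\mid x,i)$, and set
$$u_i=\phi(x,c_i)-\phi(x,c_i'),\qquad e_i=\langle\theta,u_i\rangle-\operatorname{clip}\langle\theta,u_i\rangle.$$
3. Set $g=\sum_iu_i$, $\ \Sigma=\sum_iu_iu_i^\top$, $\ r=g^\top M^{-1}g$, and $a=\operatorname{tr}(M^{-1}\Sigma)$.
4. Set $\alpha=\min\{1/K,\ 1/(24a),\ 1/\sqrt{Kr}\}$, $\ \gamma=350\alpha/K$, and $f=\alpha g-\gamma\sum_ie_iu_i$.
5. Replace $M$ and $\theta$ by
$$M'=M+\gamma\Sigma-\alpha^2gg^\top,\qquad\theta'=\theta+M'^{-1}f.$$

---

The essential term is $-\alpha^2gg^\top$. The online Newton step adds a multiple of the outer product of the gradient, and so becomes more confident in the direction it has just moved. Algorithm 1 adds the outer products for the individual nodes, but subtracts the one for the whole path. If an example pushes all the nodes the same wrong way, the algorithm loses confidence in that direction, and later examples can undo the step. The terms $e_i$ pull back logits that are too large. They replace a projection, which would touch the whole tree.

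### 4.2 Online Training Analysis

**Theorem 6.** *For every adversary and every $L$-bounded $\theta^*$ with $\|\theta^*\|_2\le R$, Algorithm 1 satisfies*

$$\mathbf E\sum_{\tau=1}^Nh^2(P_\tau,Q_\tau)\le5K\;\mathbf E\sum_{\tau=1}^Nh^2\big(P_\tau,Q_{\theta^*}(\cdot\mid x_\tau)\big)+2K\Big(1+m\ln\Big(1+\frac{NR^2B^2}m\Big)\Big).$$

*Proof.* Write $\|z\|_M^2=z^\top Mz$, and define the potential

$$\Phi(\theta,M)=\tfrac12\|\theta^*-\theta\|_M^2-\tfrac12\ln\det M.$$

Since $\gamma d\le350d/K^2\le1$, each round raises the trace of $M$ by at most $B^2$. If $M$ is the final matrix, the total decrease of $\Phi$ is therefore at most

$$\tfrac12+\tfrac12\ln\det(R^2M)\le\tfrac12+\tfrac m2\ln(1+NR^2B^2/m).$$

Now sum Lemma 7 over the rounds and take expectations. □

For the rest of this section, fix one round and condition on its past, on $x$, and on the label distribution $P$. Write $Q=Q_\theta(\cdot\mid x)$ and $Q^*=Q_{\theta^*}(\cdot\mid x)$. The remaining randomness is $y$ together with the $c_i'$. Let $\mathbf E$ denote expectation when $y\sim P$, and $\mathbf E^*$ expectation when $y\sim Q^*$. In both cases the $c_i'$ are drawn as in the algorithm. Let $D=\Phi(\theta,M)-\Phi(\theta',M')$.

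**Lemma 7.** $h^2(P,Q)\le4K\,\mathbf ED+5K\,h^2(P,Q^*)$.

The proof takes three claims. With $\Delta=\theta^*-\theta$, define

$$\xi_i=\langle\Delta,u_i\rangle,\qquad\zeta_i=\xi_i+e_i,\qquad t=\sum_i\xi_i,\qquad s=\sum_i\zeta_i^2.$$

Here $\zeta_i=\langle\theta^*,u_i\rangle-\operatorname{clip}\langle\theta,u_i\rangle$. Since $\theta^*$ is $L$-bounded,

$$|\zeta_i|\le\min\{2L,|\xi_i|\},\qquad s\le4L^2d.\tag{3}$$

**Claim 8.** *The matrix $M'$ is positive definite, and*

$$D\ge\alpha t+\tfrac12\alpha^2t^2-\tfrac12\gamma s-3\alpha^2r+\tfrac14\gamma a.$$

*Proof.* The choice of $\alpha$ gives $\alpha^2r\le1/K\le1/2$ and $\gamma a\le350/(24K)\le1/4$. As $gg^\top\preceq rM$, we have $M'\succeq M/2$. Expanding the square,

$$\tfrac12\|\theta^*-\theta'\|_{M'}^2-\tfrac12\|\Delta\|_M^2=\tfrac\gamma2\sum_i\xi_i^2-\tfrac12\alpha^2t^2-\alpha t+\gamma\sum_ie_i\xi_i+\tfrac12\|f\|_{M'^{-1}}^2.$$

By Cauchy–Schwarz, the last term is at most

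$$\|f\|_{M^{-1}}^2\le2\alpha^2r+2\gamma^2a\sum_ie_i^2\le2\alpha^2r+\tfrac\gamma2\sum_ie_i^2.$$

So the quadratic part of $\Phi$ grows by at most $\frac12\gamma s-\frac12\alpha^2t^2-\alpha t+2\alpha^2r$. For the other part,

$$\frac{\det M'}{\det M}=\det(I+\gamma M^{-1}\Sigma)\,\big(1-\alpha^2g^\top(M+\gamma\Sigma)^{-1}g\big)\ge(1+\gamma a)(1-\alpha^2r).$$

Half the logarithm of the right side is at least $\gamma a/4-\alpha^2r$. □

The next claim says that when the label comes from $Q^*$, the progress $t$ pays for both $s$ and $r$. Let $\lambda=24/K$ and

$$Z=t-\frac s{12L}-\frac{\lambda r}{2(1+\lambda a)}+\frac{\lambda a}2.$$

**Claim 9.** $\mathbf E^*e^{-Z/2}\le1-h^2(Q,Q^*)/4$.

*Proof.* Generate the path from the root. At the current node, let $q$ and $q^*$ be the distributions on children given by $\theta$ and $\theta^*$. The pair $(c,c')$ has probability $q^*(c)q(c')$. Dropping the node index,

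$$e^\xi=\frac{q^*(c)q(c')}{q(c)q^*(c')},\qquad\text{so}\qquad q^*(c)q(c')=\nu(c,c')\,e^{\xi/2},$$

where $\nu(c,c')=\sqrt{q^*(c)q(c)q^*(c')q(c')}$. Exchanging $c$ and $c'$ preserves $\nu$ and negates $u$, $\xi$ and $\zeta$.

For fixed $c$, the mean of $e^{-\xi/2}$ over $c'$ is $\sqrt{q(c)/q^*(c)}\,\sum_{c'}\sqrt{q(c')q^*(c')}$, which is at most $\sqrt{q(c)/q^*(c)}$. Multiplying along the path gives

$$\mathbf E^*e^{-t/2}\le\sum_y\sqrt{Q(y)Q^*(y)}=1-h^2(Q,Q^*)/2.\tag{4}$$

Next, concavity gives $\tanh b\ge(b/L)\tanh L\ge3b/(4L)$ for $b\in[0,L]$. Integrating and using (3),

$$\ln\cosh(\xi/2)\ge\ln\cosh(\zeta/2)\ge\zeta^2/(12L).$$

Fix $z\in\mathbb R^m$. Using the symmetry of $\nu$ and the bound $\cosh b\le e^{b^2/2}$,

$$\begin{aligned}
&\sum_{c,c'}q^*(c)q(c')\exp\Big(-\frac\xi2+\frac{\zeta^2}{12L}+\langle z,u\rangle-\frac{\langle z,u\rangle^2}2\Big)\\
&\qquad=\sum_{c,c'}\nu\,e^{\zeta^2/(12L)}\cosh(\langle z,u\rangle)\,e^{-\langle z,u\rangle^2/2}\\
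&\qquad\le\sum_{c,c'}\nu\cosh(\xi/2)=\sum_{c,c'}\nu\,e^{\xi/2}=1.
\end{aligned}$$

This holds at every node, so iterated expectation gives

$$\mathbf E^*\exp\Big(-\frac t2+\frac s{12L}+\langle z,g\rangle-\frac12z^\top\Sigma z\Big)\le1.$$

Following the method of mixtures [7], average over a centered Gaussian $z$ with covariance $\lambda M^{-1}$. Put $\bar g=\sqrt\lambda M^{-1/2}g$ and $\bar\Sigma=\lambda M^{-1/2}\Sigma M^{-1/2}$, so that $\|\bar g\|_2^2=\lambda r$ and $\operatorname{tr}\bar\Sigma=\lambda a$. Then

$$\mathbf E_z\,e^{\langle z,g\rangle-z^\top\Sigma z/2}=\frac{\exp\big(\frac12\bar g^\top(I+\bar\Sigma)^{-1}\bar g\big)}{\sqrt{\det(I+\bar\Sigma)}}\ge\exp\Big(\frac{\lambda r}{2(1+\lambda a)}-\frac{\lambda a}2\Big).$$

Hence $\mathbf E^*e^{t/2-Z}\le1$. Combine this with (4) and $e^{-Z/2}\le(e^{-t/2}+e^{t/2-Z})/2$. □

The last claim passes from $Q^*$ to $P$. It is a variational form of the usual comparison between relative entropy and Hellinger distance (see [15]).

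**Claim 10.** *For distributions $p,q$ on a finite set and any function $\Gamma\ge-b$, where $b\ge0$,*

$$\mathbf E_p\Gamma\ge1-\mathbf E_qe^{-\Gamma}-(b+2)\,h^2(p,q).$$

*Proof.* Let $c=b+2$. It suffices to show that, at each point of the set,

$$(c+\Gamma)\,p-2c\sqrt{pq}+(c-1+e^{-\Gamma})\,q\ge0.$$

This is a quadratic form in $(\sqrt p,\sqrt q)$ with positive diagonal. Its determinant is $c(\Gamma-1+e^{-\Gamma})-\Gamma(1-e^{-\Gamma})$, which is nondecreasing in $c$.

If $\Gamma\ge0$, use $c\ge2$. The determinant is at least $\Gamma-2+(2+\Gamma)e^{-\Gamma}$, which vanishes at 0 and has derivative $1-(1+\Gamma)e^{-\Gamma}\ge0$. If $\Gamma=-z<0$, use $c\ge z+2$. The determinant is at least $2(e^z-1-z)-z^2\ge0$. □

*Proof of Lemma 7.* We draw two pointwise bounds from Claim 8. The first is that no example can do much damage. Since $\alpha t+\frac12\alpha^2t^2\ge-\frac12$, (3) gives

$$D\ge-\frac12-\frac{700L^2d}{K^2}-\frac3K\ge-1.\tag{5}$$

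For the second, drop the term in $t^2$ and use $175/K\le1/(12L)$ to get

$$KD\ge K\alpha\Big(t-\frac s{12L}\Big)-3K\alpha^2r+87.5\,\alpha a.$$

Both $1/\lambda$ and $a$ are at most $1/(24\alpha)$, so $\lambda/(2(1+\lambda a))\ge6\alpha$. Thus $t-s/(12L)\ge Z+6\alpha r-12a/K$, and

$$KD\ge K\alpha Z+3K\alpha^2r+72\,\alpha a.$$

If $K\alpha=1$, this is at least $Z$. Otherwise $K\alpha<1$, and either $K\alpha^2r=1$ or $24\alpha a=1$, so it is at least $\min\{Z,0\}+3$. In both cases

$$KD\ge\min\{Z,3\}.\tag{6}$$

Let $\Gamma=KD/4$. By (5), $\Gamma\ge-K/4$. By (6) and $e^{-3/4}<1/2$,

$$e^{-\Gamma}\le\max\{e^{-Z/4},\tfrac12\}\le\tfrac12\big(1+e^{-Z/2}\big).$$

Claim 9 now gives $\mathbf E^*e^{-\Gamma}\le1-h^2(Q,Q^*)/8$.

The two laws of $(y,(c_i'))$ draw the $c_i'$ in the same way given $y$, so their squared Hellinger distance is $h^2(P,Q^*)$. By Claim 10,

$$h^2(Q,Q^*)\le2K\,\mathbf ED+(2K+16)\,h^2(P,Q^*).$$

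The lemma follows from $h^2(P,Q)\le2h^2(P,Q^*)+2h^2(Q,Q^*)$ and $K\ge34$. □

### 4.3 Running Time

When each node has its own regressor, $m$ is proportional to $n$, and an update can change every coordinate of $\theta$. We avoid this cost by storing $\theta$ implicitly in a sparse triangular factorization, as in incremental least squares [12].

Suppose each coordinate is *owned* by an internal node, and $\phi(x,c)$ is supported on coordinates owned by proper ancestors of $c$. This is no restriction, since the root may own every coordinate. Let $\bar m$ be the largest number of coordinates owned by the nodes of one path $T(y)$.

**Theorem 11.** *Algorithm 1 can be run with $O(\bar m^3+d\bar m^2+dk\bar m)$ operations per example. Evaluating $Q_\theta(y\mid x)$ or sampling a label takes $O(\bar m^2+dk\bar m)$ operations.*

*Proof.* Order the coordinates by the depth of their owners. We store a lower triangular matrix $U$ and a vector $\beta$ with

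$$M=U^\top U,\qquad U\theta=\beta.$$

The invariant is that the row of a coordinate owned by $i$ is supported on coordinates owned by $i$ and its ancestors. Initially $U=I/R$ and $\beta=0$, and a row need not be stored until its owner is visited.

Let $J$ be the set of coordinates owned by $T(y)$. Listing $J$ first, the invariant gives

$$U=\begin{pmatrix}V&0\\G&H\end{pmatrix},\qquad\theta_J=V^{-1}\beta_J,\qquad(M^{-1})_{JJ}=(V^\top V)^{-1}.$$

Forward substitution computes $\theta_J$ from the root downward, which is all that evaluation and sampling require. The vectors $u_i$, $g$ and $f$ are supported on $J$, so steps 1 to 4 use only $V$ and $\beta_J$.

For step 5, the matrix $V^\top V+(\gamma\Sigma-\alpha^2gg^\top)_{JJ}$ is positive definite, because $\alpha^2r<1$. Write it as $V'^\top V'$ with $V'$ lower triangular, by Cholesky factorization in reverse order. Let $U'$ be $U$ with $V$ replaced by $V'$. Then $U'^\top U'=M'$, and the invariant persists because the owners of $J$ lie on one path.

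Finally, $U'\theta'=U'\theta+U'^{-\top}f$. By the block form, this vector agrees with $\beta$ outside $J$ and equals $V'\theta_J+V'^{-\top}f_J$ on $J$. So only the rows in $J$ change. Computing the logits costs $O(dk\bar m)$, forming $\Sigma_{JJ}$ costs $O(d\bar m^2)$, and the remaining linear algebra costs $O(\bar m^3)$. □

For a balanced binary tree with $m_0$ parameters per node, $\bar m=O(m_0\log n)$, which gives the bound stated in Section 1.1.

**Corollary 12.** *Assume Hypothesis 2. For every $A\in(1,2)$, the smallest multiplier of a learner of size $m^A$ is $\Theta(L\sqrt d)$.*

*Proof.* The lower bound is Theorem 3. In the setting of Section 3 we may take $B=1$ and $R=L\sqrt m$. Run Algorithm 1 on $N=\lceil m\ln^2m\rceil$ examples, and output the parameter used in a uniformly random round. By Theorem 6, the expected error is at most $5K\min_{\theta\in\Theta}\ell_P(Q_\theta)+o(1)$.

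Polynomially many bits of precision suffice. Indeed, $M'\succeq M/2$, the trace bound, and (5) keep $\theta$, $M$ and $M^{-1}$ of magnitude $2^{O(N)}$, so rounding can be made to change $\Phi$ by at most $1/N$ per round. □
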